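\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Sharp noise thresholds for stochastic non-monotone direct search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic max-$M$ direct search accepts a trial point when its estimated value lies sufficiently below the largest of the estimates at the last $M$ distinct iterates. Ding, Tran, and Vicente proved an $\cO(\epsilon^{-2})$ expected iteration bound for this method, assuming that the constant $\beta$ in a tail bound on the noise is exponentially small in $M$. We determine how far this requirement can be relaxed. Let $c$ be the sufficient decrease constant and let $\theta<1<\gamma$ be the stepsize factors. Under the other assumptions of that work, the $\cO(\epsilon^{-2})$ rate holds for all
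$\beta<\beta^*=c(1-\theta^2)/(\gamma^{2M}-\theta^2)$.
For every $\beta>\beta^*$, we construct a smooth function on $\R^3$ that is bounded below, an admissible oracle, and a choice of descent directions for which the objective values tend to $+\infty$ with high probability. For sub-Gaussian samples, we lower the constant in the batch size from order $M^2\gamma^{4M}$ to $8M\ln\gamma+\cO(\ln M)$, and the same construction shows that the leading term is sharp. The smoothness constant of this example grows with $M$. A second example, with smoothness and descent constants independent of $M$, diverges at $\beta=c\gamma^{-\varrho M}$ for any fixed $\varrho<2$ and large $M$. Finally, for uniformly random directions, a dense set of pairs $(\gamma,\theta)$, and all large dimensions, we show that the expected number of iterations can be infinite for every $\beta>\beta^*$.
\end{abstract}

\section{Introduction}

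We are concerned with the problem
\[
\min_{x\in\R^n}f(x),
\]
where $f$ is smooth, bounded below, and observable only through noisy function values. A direct-search method compares an estimate of $f$ at a trial point $X_k+\Delta_kD_k$ with a reference value. If the estimate is lower by at least $c\Delta_k^2$, the point is accepted and the stepsize $\Delta_k$ is multiplied by $\gamma>1$. Otherwise, the stepsize is multiplied by $\theta\in(0,1)$. In the stochastic max-$M$ method of Ding, Tran, and Vicente~\cite{DTV}, the reference value is the largest of $M$ fresh estimates, one at each of the last $M$ distinct iterates.

It is shown in~\cite{DTV} that this method reaches a gradient norm of at most $\epsilon$ in $\cO(\epsilon^{-2})$ expected iterations. The error in the comparison is assumed to exceed $s\Delta_k^2$ with probability at most $\beta/s$, and the proof needs $\beta$ to be of order $c\gamma^{-2M}$. For sub-Gaussian samples with variance proxy $\sigma^2$, this is enforced with batches of $B\sigma^2/(c^2\Delta_k^4)$ samples, where $B$ is of order $M^2\gamma^{4M}$. Since the comparison involves only $M+1$ estimates, one might expect these exponential factors to disappear under a better analysis. We show that the factor in $\beta$ is necessary, and that the correct order of $B$ is $M$.

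\subsection{Literature review}

The maximum rule goes back to Grippo, Lampariello, and Lucidi~\cite{GLL}, and its complexity with exact gradients was studied in~\cite{CST}. Probabilistic descent was introduced in~\cite{GRVZ}. Expected complexity bounds for monotone stochastic direct search were derived in~\cite{Dza,DRV}, building on the stopping-time analysis of~\cite{BCMS}.

Rinaldi, Vicente, and Zeffiro~\cite{RVZ} proposed tail bounds on the estimated decrease. Their sufficient condition for the monotone method already compares the noise level with $c(1-\theta^2)/(\gamma^2-\theta^2)$, and Ding, Rinaldi, and Vicente~\cite{DRV} work with half of this quantity. Our positive result refines the argument of~\cite[Section~4]{DTV}. The idea of attaching ordered multiples of $\Delta_k^2$ to the stored values is theirs, and we account for wrongly accepted points as in~\cite{RVZ,DRV}.

On the negative side, Huang and Zhang~\cite{HZ} prove non-convergence of noise-free direct search when the polling directions are too rarely descent directions. Our examples satisfy the probabilistic descent assumption, and they fail through the interaction of noise and memory. We know of no earlier lower bound on the accuracy that the max-$M$ method requires.

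\subsection{Our contributions}

The results are governed by the number
\begin{equation}\label{lambda}
\lambda=\frac{1-\theta^2}{\gamma^{2M}-\theta^2}\in(0,1).
\end{equation}
This is the ratio from the monotone theory with $\gamma$ replaced by $\gamma^M$. The reason is that the method can enlarge its stepsize $M$ times while paying for only one sufficient decrease, and it can postpone that payment until the stepsize is small again.

\begin{enumerate}
\item Under the remaining assumptions of~\cite{DTV}, the expected complexity is $\cO(\epsilon^{-2})$ if $\beta<c\lambda$, or if the samples are sub-Gaussian and $B>4\ln(M/\lambda)$ (Theorem~\ref{t:upper}). For $\gamma=2$, $\theta=0.9$, and $M=10$, this allows $B=72$, whereas~\cite{DTV} asks for $B>10^{16}$.
\item For all $M\ge2$, $\gamma$, $\theta$, and $\beta>c\lambda$, the method can diverge although every direction makes a cosine of at least $1/6$ with the negative gradient. For large $M$, the same holds with Gaussian samples and $B=8M\ln\gamma-11\ln M$ (Theorem~\ref{t:div}). The directions are chosen adversarially, and the Lipschitz constant of $\nabla f$ grows with $M$.
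\item For each $\varrho\in(0,2)$ and large $M$, divergence occurs at $\beta=c\gamma^{-\varrho M}$ with Lipschitz and descent constants independent of $M$, again for adversarial descent directions (Theorem~\ref{t:fixed}).
\item Uniformly random directions do not improve the threshold in general. For each $M\geq2$, a dense set of pairs $(\gamma,\theta)$, and each $\beta>c\lambda$, the expected number of iterations can be infinite in all large dimensions (Theorem~\ref{t:unif}). That theorem also has a Gaussian version for large $M$, in which the rounding of the batch size is ignored.
\end{enumerate}
We do not treat the boundary case $\beta=c\lambda$, and we do not optimize the constant in the iteration bound.

\section{Merit function design and complexity below the threshold}

Algorithm~\ref{alg} is~\cite[Algorithm~3]{DTV} with the choice of $D_k$ left open. It is stated there for uniform directions and analyzed under Assumption~\ref{a:dir} below.

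\begin{algorithm}[H]
\caption{Stochastic max-$M$ direct search}\label{alg}
\begin{algorithmic}[1]
\State Choose $M\ge2$, $c>0$, $\theta\in(0,1)$, $\gamma>1$, $X_0$, and $\Delta_0>0$.
\For{$k=0,1,\ldots$}
\State Select a unit vector $D_k$ and put $X_k^d=X_k+\Delta_kD_k$.
\State Put $X_k^0=X_k$. For $1\le i<M$, let $X_k^i$ be the iterate held just before the $i$-th most recent success, or $X_0$ if there is no such success.
\State Draw fresh errors and form $G_k=\max_{0\le i<M}\big(f(X_k^i)+e_k^i\big)-\big(f(X_k^d)+e_k^d\big)$.
\State If $G_k\ge c\Delta_k^2$ (success), set $X_{k+1}=X_k^d$ and $\Delta_{k+1}=\gamma\Delta_k$.
\State Otherwise (failure), set $X_{k+1}=X_k$ and $\Delta_{k+1}=\theta\Delta_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

We call $X_k^0,\ldots,X_k^{M-1}$ the \emph{window}. Let $\F_k$ describe the history before iteration $k$, and let $\F_{k+1/2}$ also include $D_k$. The $M+1$ errors are independent given $\F_{k+1/2}$. Define
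\[
H_k=\max_{0\le i<M}f(X_k^i)-f(X_k^d),\qquad \varepsilon_k=G_k-H_k,\qquad T_\epsilon=\inf\{k:\|\nabla f(X_k)\|\le\epsilon\}.
\]
If $i^*$ attains the maximum in $H_k$, then
\begin{equation}\label{sandwich}
e_k^{i^*}-e_k^d\le\varepsilon_k\le\max_i\,(e_k^i-e_k^d).
\end{equation}

\begin{assumption}\label{a:f}
One has $f\ge f^*>-\infty$, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:dir}
There are $\kappa,p\in(0,1]$ such that, for all $k$,
\[
P\big(-\nabla f(X_k)^\top D_k\ge\kappa\|\nabla f(X_k)\|\mid\F_k\big)\ge p.
\]
\end{assumption}

\begin{assumption}\label{a:drift}
There is $p_0$ such that $P(\varepsilon_k\ge0\mid\F_{k+1/2})\ge p_0$ for all $k$, and
\[
\mu:=pp_0\ln\gamma+(1-pp_0)\ln\theta>0.
\]
\end{assumption}

We consider two accuracy conditions. The first is the tail bound of~\cite{DTV}:
\begin{equation}\label{tail}
P(\varepsilon_k\ge s\Delta_k^2\mid\F_{k+1/2})\le\beta/s\qquad\text{for all }s>0.
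\end{equation}
The second asks that each of the $M+1$ errors $e$ satisfy
\begin{equation}\label{subg}
E[\exp(se)\mid\F_{k+1/2}]\le\exp\big(s^2c^2\Delta_k^4/(2B)\big)\qquad\text{for all }s\in\R.
\end{equation}
It holds when each estimate averages at least $B\sigma^2/(c^2\Delta_k^4)$ independent, unbiased, sub-Gaussian samples with variance proxy $\sigma^2$.

Write $\pi_k$ for the probability of success given $\F_{k+1/2}$. Both conditions will be used through the inequality
\begin{equation}\label{key}
(\bar c\Delta_k^2-H_k)\,\pi_k\le\bar\beta\Delta_k^2,\qquad\text{with constants }0\le\bar\beta<\lambda\bar c.
\end{equation}

\begin{lemma}\label{l:key}
If~\eqref{tail} holds with $\beta<c\lambda$, then~\eqref{key} holds with $\bar c=c$ and $\bar\beta=\beta$. If~\eqref{subg} holds with $B>4\ln(M/\lambda)$, then~\eqref{key} holds with $\bar c=2c/B$ and $\bar\beta=Me^{-B/4}\bar c$.
\end{lemma}

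\begin{proof}
We may assume $H_k<\bar c\Delta_k^2$. Success means $\varepsilon_k\ge c\Delta_k^2-H_k$, which gives the first claim. Under~\eqref{subg}, Chernoff's bound and~\eqref{sandwich} give
\begin{equation}\label{chernoff}
P(\varepsilon_k\ge sc\Delta_k^2\mid\F_{k+1/2})\le Me^{-Bs^2/4}\qquad(s\ge0).
\end{equation}
Put $h=H_k/(c\Delta_k^2)$. Since $B>4\ln2$, we have $h<2/B<1$, and so
$\pi_k\le Me^{-B(1-h)^2/4}\le Me^{-B/4}e^{Bh/2}$.
Now use $\bar c\Delta_k^2-H_k=\bar c\Delta_k^2(1-Bh/2)$ and $(1-y)e^y\le1$.
\end{proof}

We weight the stored values so that a success leaves each surviving term unchanged. Let
\[
\eta=\frac{\bar c}{\gamma^{2M}-\theta^2},\qquad \tau=\frac{\lambda\bar c-\bar\beta}{\gamma^2-\theta^2},\qquad \nu=(\gamma^2-1)\tau,
\]
and define
\[
W_k=\max_{0\le i<M}\big(f(X_k^i)+\eta\gamma^{2(M-1-i)}\Delta_k^2\big),\qquad \Phi_k=W_k-f^*-\tau\Delta_k^2.
\]
As $\lambda\bar c=(1-\theta^2)\eta$, we have $\tau<\eta$ and hence $\Phi_k\ge0$. Moreover, $\Phi_0\le f(X_0)-f^*+\bar c\Delta_0^2/(\gamma^2-\theta^2)$.

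\begin{lemma}\label{l:merit}
Under~\eqref{key}, one has $E[\Phi_k-\Phi_{k+1}\mid\F_{k+1/2}]\ge\nu\Delta_k^2$.
\end{lemma}

\begin{proof}
A failure lowers every term of $W_k$ by at least $(1-\theta^2)\eta\Delta_k^2=\lambda\bar c\Delta_k^2$. A success deletes the oldest term, preserves the others, and adds the term $f(X_k^d)+\eta\gamma^{2M}\Delta_k^2$. Since $W_k\ge f(X_k^d)+H_k+\eta\Delta_k^2$ and $\eta(\gamma^{2M}-1)=(1-\lambda)\bar c$, a success gives
\[
W_{k+1}-W_k\le\max\big(0,\ (1-\lambda)\bar c\Delta_k^2-H_k\big).
\]

\textbf{Case 1:} $H_k\ge(1-\lambda)\bar c\Delta_k^2$. A success lowers $\Phi_k$ by at least $\tau(\gamma^2-1)\Delta_k^2=\nu\Delta_k^2$. A failure lowers it by at least $(\lambda\bar c-\tau(1-\theta^2))\Delta_k^2=(\bar\beta+\nu)\Delta_k^2$.

\textbf{Case 2:} $H_k<(1-\lambda)\bar c\Delta_k^2$. By~\eqref{key},
\[
E[W_{k+1}-W_k\mid\F_{k+1/2}]\le(\bar c\Delta_k^2-H_k)\pi_k-\lambda\bar c\Delta_k^2\le-\tau(\gamma^2-\theta^2)\Delta_k^2 .
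\]
The term $-\tau\Delta_k^2$ increases by at most $\tau(1-\theta^2)\Delta_k^2$, and the claim follows.
\end{proof}

\begin{theorem}[expected number of iterations]\label{t:upper}
Let Assumptions~\ref{a:f}--\ref{a:drift} hold. Suppose that~\eqref{tail} holds with $\beta<c\lambda$, or that~\eqref{subg} holds with $B>4\ln(M/\lambda)$. With $\delta_\epsilon=\min(\Delta_0,2\kappa\epsilon/(L+2c))$,
\[
E[T_\epsilon]\le\frac{\gamma^2\ln(\gamma/\theta)}{\mu}\cdot\frac{\Phi_0}{\nu\delta_\epsilon^2}=\cO(\epsilon^{-2}).
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{l:key} and~\ref{l:merit} give $\sum_kE[\Delta_k^2]\le\Phi_0/\nu$. Put $U_k=\max(0,\ln(\delta_\epsilon/\Delta_k))$, so that $U_0=0$, and let $k<T_\epsilon$.

Suppose that $\Delta_k\le\delta_\epsilon/\gamma$. On the event in Assumption~\ref{a:dir}, we have $H_k\ge\kappa\epsilon\Delta_k-L\Delta_k^2/2\ge c\Delta_k^2$. The iteration therefore succeeds with probability at least $pp_0$, and $E[U_{k+1}-U_k\mid\F_k]\le-\mu$. For larger $\Delta_k$, we use $U_{k+1}-U_k\le\ln(1/\theta)\le-\mu+\ln(\gamma/\theta)$. In both cases,
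\[
E[U_{k+1}-U_k\mid\F_k]\le-\mu+\gamma^2\ln(\gamma/\theta)\,\Delta_k^2/\delta_\epsilon^2 .
\]
Sum over $k<\min(T_\epsilon,N)$, take expectations, use $U_k\ge0$, and let $N\to\infty$.
\end{proof}

For $B=4\ln(2M/\lambda)=8M\ln\gamma+\cO(\ln M)$, the constant $\nu$ is of order $c\gamma^{-2M}/M$. The smaller batches thus cost a factor of order $M$ in the iteration bound of~\cite{DTV}.

\section{Cycles that increase the objective function}\label{s:cycle}

From now on $c=1$. The general case follows by multiplying $f$ and all errors by $c$. Constants in $\cO(\cdot)$ and $\Theta(\cdot)$ do not depend on $M$.

In this section, we prescribe the trial values $f(X_k^d)$ and study how the algorithm responds. Sections~\ref{s:div} and~\ref{s:unif} construct functions that produce these values.

Fix $g,r,K>0$. For $u\in(\theta,1]$, let $\ell\ge0$ be the integer for which $u'=\gamma^M\theta^\ell u\in(\theta,1]$, and note that $\ell=\cO(M)$. A \emph{cycle} starts with stepsize $\gamma u$ at an iterate of value $V$, called its \emph{anchor}. It has the following steps, in which $\Delta$ denotes the current stepsize.
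\begin{enumerate}
\item Make $M-1$ \emph{expansions}. These have trial value $V-K$ and are intended to succeed. The window then consists of the anchor and these $M-1$ points.
\item For $j=0,\ldots,\ell-1$, make a \emph{gamble} with trial value $V+g\Delta^2$, where $\Delta=\gamma^M\theta^ju$. Stop at the first success.
\item If no gamble succeeded, make a \emph{refresh} with trial value $V'=V-r\Delta^2$, where $\Delta=u'$. It is intended to succeed.
\item If gamble $j$ succeeded, with trial value $V'$, make $\ell-j$ \emph{walls}. A wall has a trial value at least $K$ above the window maximum and is intended to fail.
\end{enumerate}
If all goes as intended, the cycle has $M$ successes and $\ell$ failures, and its stepsizes lie in $(\theta,\gamma^{M+1}]$. It ends at a new anchor of value $V'$ with stepsize $\gamma u'$. In an \emph{ideal} cycle, the gambles keep their actual success probabilities and all other iterations are forced to go as intended.

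\begin{lemma}\label{l:gain}
Suppose that each gamble succeeds with conditional probability at least $q>0$, and put
\[
\omega=\frac{qg}{1-(1-q)\theta^2},\qquad \chi=\omega(\gamma^{2M}-1)-r .
\]
Then an ideal cycle satisfies $E[V'-V]+(\omega+r)(u'^2-u^2)\ge\chi u^2$.
\end{lemma}

\begin{proof}
The gain $V'-V$ decreases with the index of the first successful gamble, and it is smallest if there is none. It therefore suffices to consider probabilities equal to $q$. With $\vartheta=(1-q)\theta^2\le\theta^2$,
\[
E[V'-V]=\gamma^{2M}u^2\Big(qg\sum_{j<\ell}\vartheta^j-r\vartheta^\ell\Big)=\gamma^{2M}u^2\big(\omega-(\omega+r)\vartheta^\ell\big)\ge\omega\gamma^{2M}u^2-(\omega+r)u'^2.\qedhere
\]
\end{proof}

We use two kinds of oracles.
\begin{itemize}
\item The \emph{two-point oracle} has parameters $\beta\in(\lambda,1)$ and $b>2$. It sets $e_k^i=0$ and $e_k^d=-\xi_k\Delta_k^2$, where $\xi_k=b$ with probability $\beta/b$ and $\xi_k=\beta$ otherwise. Thus $\varepsilon_k=\xi_k\Delta_k^2$, condition~\eqref{tail} holds, and $p_0=1$. This oracle is biased, which~\eqref{tail} permits. It also covers all $\beta\ge1$, because~\eqref{tail} weakens as $\beta$ grows.
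\item A \emph{Gaussian oracle} has independent $N(0,\Delta_k^4/B(\Delta_k))$ errors, where
\[
B(\Delta)\ge B_M:=8M\ln\gamma-11\ln M,\qquad B(\Delta)\le B_M+1\ \text{ for }\Delta\le\gamma^{M+1}.
\]
It satisfies~\eqref{subg} with $B=B_M$, and one can take $p_0=1/2$ by~\eqref{sandwich}. One example is $B(\Delta)\equiv B_M$. Another is the mean of $\lceil B_M\sigma^2/\Delta_k^4\rceil$ Gaussian samples with standard deviation $\sigma=\gamma^{2M+2}$.
\end{itemize}

\begin{lemma}\label{l:oracles}
Consider the two-point oracle with $b$ sufficiently large, or a Gaussian oracle with $M$ sufficiently large in terms of $\gamma$ and $\theta$. There are $g,r,q$ and $K>\gamma^{2M}\max(g,r)$ with the following properties.
\begin{enumerate}
\item[(i)] Each gamble succeeds with probability at least $q$, and $\chi>0$.
\item[(ii)] Each expansion, refresh, and wall goes as intended with probability at least $1-\zeta$, with $\zeta$ given below.
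\item[(iii)] There are $h_0,\bar q\in(0,1)$ with $\bar\theta:=\bar q\gamma+(1-\bar q)\theta<1$ such that, in any iteration, $H_k\le h_0\Delta_k^2$ implies $\pi_k\le\bar q$.
\end{enumerate}
For the two-point oracle, $\zeta=0$, and no outcome in a cycle changes if the function values are perturbed by a sufficiently small multiple of $\Delta_k^2$. For a Gaussian oracle, $\zeta=e^{-M^2}$, $\chi\ge1$, $\omega=\cO(1)$, and $K=M\gamma^{2M+2}$. In that case, any iteration with $H_k\ge M\Delta_k^2$ fails with probability at most $\zeta$.
\end{lemma}

\begin{proof}
For the two-point oracle, take $q=\beta/b$, $g=b-2$, $r\in(1-\beta,1)$, and $K=(b+1)\gamma^{2M+2}$. In a gamble, $G_k/\Delta_k^2$ equals $2$ if $\xi_k=b$, and it is less than $\beta$ otherwise. The same ratio is at least $b+1$ in an expansion, at least $r+\beta>1$ in a refresh, and at most $-1$ in a wall. All these bounds are separated from the acceptance level $1$. As $b\to\infty$ and $r\downarrow1-\beta$,
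\[
\chi\to\frac{\beta(\gamma^{2M}-1)}{1-\theta^2}-(1-\beta)=\frac\beta\lambda-1>0 .
\]
For large $b$, property (iii) holds with $h_0=(1-\beta)/2$ and $\bar q=\beta/b$.

For a Gaussian oracle, take $g=1/B_M$ and $r=M$. By~\eqref{sandwich}, a gamble succeeds with probability at least
\[
q=P\Big(N(0,1)\ge(1+g)\sqrt{(B_M+1)/2}\Big)=\Theta\big(B_M^{-1/2}e^{-B_M/4}\big)=\Theta\big(M^{9/4}\gamma^{-2M}\big).
\]
Hence $\omega\gamma^{2M}=\Theta(M^{5/4})$, and $\chi\ge1$ for large $M$. Expansions and refreshes have $H_k\ge M\Delta_k^2$. By~\eqref{sandwich}, any such iteration fails with probability at most $e^{-B_M(M-1)^2/4}$. Walls have $H_k\le-M\Delta_k^2$, so they succeed with probability at most $Me^{-B_MM^2/4}$ by~\eqref{chernoff}. Both bounds are eventually below $e^{-M^2}$. Finally, \eqref{chernoff} gives (iii) with $h_0=1/2$ and $\bar q=Me^{-B_M/16}$, which tends to zero.
\end{proof}

In what follows, $b$ is always chosen as in Lemma~\ref{l:oracles}.

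\section{Divergence along descent directions}\label{s:div}

In this section, $D_k$ is a function of the past and satisfies Assumption~\ref{a:dir} with $p=1$. We say that the method \emph{diverges} if $T_\epsilon=\infty$ and $f(X_k)\to+\infty$.

\subsection{Sharpness of the two thresholds}

\begin{theorem}[divergence]\label{t:div}
Let $\gamma>1$ and $\theta,\alpha\in(0,1)$. Consider either
\begin{enumerate}
\item[(a)] any $M\ge2$ and the two-point oracle with any $\beta\in(\lambda,1)$, or
\item[(b)] any $M\ge M_0(\gamma,\theta)$ and estimates that average $\lceil B_M\sigma^2/\Delta_k^4\rceil$ independent samples with $N(0,\sigma^2)$ errors, for any $\sigma>0$.
\end{enumerate}
There exist $f\in C^\infty(\R^3)$ satisfying Assumption~\ref{a:f}, data $X_0$ and $\Delta_0,\epsilon>0$, and directions satisfying Assumption~\ref{a:dir} with $p=1$ and $\kappa=1/6$, such that Algorithm~\ref{alg} diverges with probability at least $1-\alpha$.
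\end{theorem}

Assumption~\ref{a:drift} always holds in case (a), and it holds in case (b) when $\gamma\theta>1$.

\begin{proof}
Replacing $f(x)$, $X_0$, $\Delta_0$, $\sigma$ by $s^2f(x/s)$, $sX_0$, $s\Delta_0$, $s^2\sigma$ only rescales the run. In case (b), we may therefore assume $\sigma=\gamma^{2M+2}$, so that Lemma~\ref{l:oracles} applies. Put $\Gamma=8K/\theta$, $\epsilon=\Gamma$, $\Delta_0=\gamma$, $X_0=(h,0,0)$, and
\[
f(x)=\Gamma\Big(\phi(x_1)+\frac{\theta}{8\pi}\sin\frac{8\pi x_2}{\theta}\Big).
\]
We first take $\phi(x_1)=x_1$, and we make $f$ bounded below at the end.

\textbf{Step 1: the directions.} All iterates and trial points will satisfy $x_2\in(\theta/4)\mathbb Z$. At such points, $f=\Gamma x_1$ and $\nabla f=\Gamma(1,1,0)$, so $\|\nabla f\|>\epsilon$. Let $\Delta>\theta$ and $|t|\le2K$, so that $|t|/\Gamma\le\Delta/4$. Choose $y\in(\theta/4)\mathbb Z\cap[\Delta/2,3\Delta/4]$, and choose $z$ so that the step $(t/\Gamma,-y,z)$ has length $\Delta$. This step changes $f$ by $t$. Its cosine with $-\nabla f$ is at least $1/(4\sqrt2)>1/6$. If walls are placed exactly $K$ above the window maximum, every trial value in a cycle is within $2K$ of the current value. Hence cycles can be run one after another.

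\textbf{Step 2: repairs.} In case (b), an iteration may not go as intended. We then abandon the cycle, with a stepsize larger than $\theta^2$, and make a repair in two stages.

First, we use the direction $(-1,0,0)$ as long as $\Delta_k\le\gamma\theta$. Its cosine is $1/\sqrt2$, and $H_k\ge\Gamma\Delta_k\ge M\Delta_k^2$. Each such iteration fails with probability at most $\zeta$. To last $N$ iterations, this stage needs at least $N\ln\gamma/\ln(\gamma/\theta)-\cO(1)$ failures. Its duration therefore has a geometric tail, uniformly for large $M$. Each of its iterations lowers $f$ by at most $\Gamma\gamma$.

Second, we use the steps of Step 1 with $t=0$ as long as $\Delta_k>\gamma$. This does not change $f(X_k)$. After $M-1$ successes in this stage, we have $H_k=0$, and the expected stepsize contracts by Lemma~\ref{l:oracles}(iii). The stage thus ends almost surely. The stepsize is then in $(\gamma\theta,\gamma]$, and a new cycle starts at the current iterate.

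\textbf{Step 3: the drift.} Let the $i$-th cycle start with value $V_i$ and stepsize $\gamma u_i$, and put $Z_i=V_i+(\omega+r)u_i^2$. Let $Y_i$ be the largest distance from $V_i$ of a trial value in this cycle and its repair, if any.

In case (a), $Y_i$ is bounded, and $Z_{i+1}-Z_i$ has conditional mean at least $\chi\theta^2$ by Lemma~\ref{l:gain}. In case (b), the cycle can be coupled with an ideal one so that they differ with probability at most $(M+\ell)\zeta$. By Step 2, the conditional second moment of $Y_i$ is at most $e^{\cO(M)}$, also when the cycle is abandoned. The conditional mean of $Z_{i+1}-Z_i$ is thus at least $\chi\theta^2-e^{\cO(M)-M^2}\ge\chi\theta^2/2$ for large $M$.

In both cases, the strong law for martingales with bounded increment variances gives $\liminf V_i/i>0$ almost surely. The Borel--Cantelli lemma gives $Y_i/i\to0$. Hence the first coordinates of the iterates and of the trial points tend to $+\infty$ almost surely.

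\textbf{Step 4: a lower bound on $f$.} Changing $h$ translates the whole run. For large $h$, all these first coordinates are therefore positive with probability at least $1-\alpha$. Replace $\phi$ by a smooth function that equals $x_1$ on $[0,\infty)$ and is constant on $(-\infty,-1]$. Use the directions above until they would produce a trial point with $x_1\le0$. From then on, use the steepest descent direction, or any direction at a stationary point. Assumptions~\ref{a:f} and~\ref{a:dir} now hold, and the run is unchanged with probability at least $1-\alpha$.
\end{proof}

\subsection{Problem constants independent of the memory}

In Theorem~\ref{t:div}, $L$ is at least of order $\gamma^{2M}$. This is enough to show that Theorem~\ref{t:upper} is sharp, since its accuracy conditions do not involve $L$. We now show that the exponential decay persists when $L$ and $\kappa$ are fixed.

The first ingredient is a function that has every non-negative integer as a critical value. It follows the Cantor set counterexamples to Sard's theorem in low regularity~\cite{Whi,Gri}.

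\begin{lemma}\label{l:store}
Let $S=4^m$ with $m\geq1$. There are a function $\Psi:\R^5\to[0,\infty)$ with $108$-Lipschitz gradient and points $y(V)$, $V=0,1,\ldots$, such that $\Psi(y(V))=V$ and $\nabla\Psi(y(V))=0$. Moreover, $\|y(V)-y(V')\|\le2S$ whenever $|V-V'|\le S^2$.
\end{lemma}

\begin{proof}
Set $\psi(\sum_jb_j4^j)=\sum_jb_j16^j$ for all finite sequences of digits $b_j\in\{0,1\}$, and set $\bar\psi(iS)=iS^2$ for integers $i\ge0$. Interpolate between consecutive nodes by rescaled copies of $3t^2-2t^3$, and extend both functions by zero to the left. Consecutive nodes of $\psi$ whose highest differing digit is $j$ are at least $\frac23 4^j$ apart, and their values differ by at most $16^j$. Thus $\psi'$ is $\frac{27}2$-Lipschitz and $\bar\psi'$ is $6$-Lipschitz. Both derivatives vanish at the nodes.

Put $\Psi(y)=\sum_{l=0}^32^l\psi(y_l)+\bar\psi(y_4)$. Write $V=iS^2+\sum_{j<m}\sum_{l=0}^3b_{jl}2^l16^j$ with $b_{jl}\in\{0,1\}$. Let $y(V)$ have coordinates $y_l=\sum_jb_{jl}4^j\in[0,S/3]$ for $l\le3$, and $y_4=iS$. These points have the stated properties.
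\end{proof}

The second ingredient is a saddle that provides descent directions at all scales. Fix an integer $s\ge1$ and $K_0>0$. Put $\kappa=\theta^s/16$ and $Q(w)=\Lambda w_1w_2$ for $w\in\R^2$. We say that $w$ is \emph{adapted to} $\Delta$ if one of its coordinates equals $\pm2\kappa\Delta$ and $|Q(w)|\le K_0\Delta^2$.

\begin{lemma}\label{l:saddle}
Let $\Lambda$ be sufficiently large in terms of $\gamma,\theta,s,K_0$. Suppose that $w$ is adapted to $\Delta'$, that $\theta^s\Delta'\le\Delta\le\gamma\Delta'$, and that $|t|\le K_0\Delta^2$. Then there is $w^+$ adapted to $\Delta$ such that
\[
Q(w^+)=t,\qquad\|w\|+\|w^+\|\le\Delta/2,\qquad-\nabla Q(w)^\top(w^+-w)\ge\kappa\Delta\|\nabla Q(w)\|.
\]
\end{lemma}

\begin{proof}
By symmetry, assume $w_1=2\kappa\Delta'$, so that $w_1/\Delta\in[2\kappa/\gamma,1/8]$. Take $w^+=(-t/(2\kappa\Lambda\Delta),-2\kappa\Delta)$. As $\Lambda\to\infty$, the ratios $w_2/\Delta$ and $w_1^+/\Delta$ tend to zero uniformly. Consequently, $\nabla Q(w)/\|\nabla Q(w)\|\to(0,1)$, $(w_2-w_2^+)/\Delta\to2\kappa$, and $\|w\|+\|w^+\|\le(1/4+o(1))\Delta$.
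\end{proof}

\begin{theorem}[divergence with fixed constants]\label{t:fixed}
Let $\gamma>1$, $\theta\in(0,1)$, and $\varrho\in(0,2)$. There are $L,\kappa,\epsilon,M_0>0$, depending only on these numbers, with the following property. For all $M\ge M_0$ and $\alpha\in(0,1)$, there is an instance on $\R^8$ that satisfies Assumptions~\ref{a:f}--\ref{a:drift} with $p=1$, satisfies~\eqref{tail} with $\beta=\gamma^{-\varrho M}$, and diverges with probability at least $1-\alpha$. Its errors, divided by $\Delta_k^2$, are independent, identically distributed, bounded, and symmetric.
\end{theorem}

\begin{proof}
Let each error equal $2\Delta_k^2$ or $-2\Delta_k^2$ with probability $q=\beta/(8(M+1))$ each, and zero otherwise. Then $|\varepsilon_k|\le4\Delta_k^2$, and $\varepsilon_k\ne0$ with probability at most $\beta/4$. Hence~\eqref{tail} holds, and $p_0=1-\beta/4$ satisfies Assumption~\ref{a:drift} for $p=1$ and large $M$.

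\textbf{Step 1: the function.} Fix $\varrho'\in(\max(1,\varrho),2)$. Choose $s$ so large that $\gamma\theta^s<1$ and
\[
A:=\frac{\varrho'}2\Big(1+\frac{\ln\gamma}{\ln(1/(\gamma\theta^s))}\Big)\in\big(\tfrac12,1\big).
\]
Put $K_0=5+27\theta^{-2s}$ and take $\Lambda$ from Lemma~\ref{l:saddle}. Let $S$ be the largest power of $4$ with $S^2\le\gamma^{\varrho'M}$, and let $\bar\Delta=4\gamma^3S/\theta$. Fix a smooth compactly supported function $\varphi$ that equals $1$ on the unit disc, and define
\[
f(y,w,z)=\Psi(y)+Q(w)\varphi(w/\bar\Delta),\qquad(y,w,z)\in\R^5\times\R^2\times\R .
\]
This function is bounded below. Since $Q$ is homogeneous of degree two, $L$ does not depend on $\bar\Delta$ or $M$.

Start at $(y(V_0),(2\kappa,0),0)$ with $\Delta_0=1$. Every trial point will have the form $(y(V),w^+,z)$ with $w^+$ from Lemma~\ref{l:saddle}, and so it has value $V+t$. We denote such a trial by $[V,t]$. The lemma applies as long as there are at most $s$ consecutive failures. We change $V$ only when $\Delta\ge4S$, and by at most $S^2$. Then $y$ and $w$ each move by at most $\Delta/2$, and $z$ can be chosen to give a step of length $\Delta$. As $\nabla\Psi(y(V))=0$, its cosine with $-\nabla f$ is at least $\kappa$.

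\textbf{Step 2: a modified cycle.} Starting from an iterate of the form $[V,0]$ with $V\ge1$, proceed as follows.
\begin{enumerate}
\item While $\Delta<4S/\theta$, try $[V,-5\Delta^2]$.
\item Try $[V+S^2,0]$. Put $V'=V+S^2$ if this gamble succeeds, and $V'=V$ otherwise.
\item Try $[V'-1,-5\Delta^2]$.
\item Make $s$ trials $[V'-1,3+4\Delta^2]$. If now $\Delta>1/3$, return to item 3. Otherwise, try $[V'-1,0]$ and end the cycle.
\end{enumerate}
We claim that the trials with $t=3+4\Delta^2$ fail and that all others, except the gamble, succeed.

First consider what these outcomes imply. All stepsizes lie in $[\theta^s/3,\bar\Delta]$, so $|t|\le K_0\Delta^2$ and $\varphi=1$ near all points used. The successful stepsizes first grow by factors $\gamma$ from $\Theta(1)$ to $\Theta(S)$, and then shrink by factors $\gamma\theta^s$. A cycle thus has $AM+\cO(1)$ successes, a number between $M/2$ and $M$ when $M$ is large.

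We now verify the claim by induction on the iterations. As a cycle has at most $M$ successes, the window contains a point of value $V$ in items 1 and 2, and a point of value $V'$ in items 3 and 4. Every claimed success therefore has $H_k\ge5\Delta_k^2$ and is certain. As a cycle has at least $M/2$ successes, the window reaches back at most two earlier cycles. Each cycle ends at most $1$ below the largest value of its iterates, so the window maximum in item 4 is at most $V'+2$. Every claimed failure therefore has $H_k\le-4\Delta_k^2$ and is also certain.

\textbf{Step 3: the drift.} The gamble succeeds if $e_k^d=-2\Delta_k^2$ and $e_k^{i^*}\ge0$, an event of probability at least $q/2$. The starting values $V_i$ of the cycles thus have bounded increments with conditional mean at least $qS^2/2-1$. This exceeds $1$ for large $M$, because $\varrho'>\varrho$. By Azuma's inequality and a union bound, a large $V_0$ ensures that $V_i\ge(V_0+i)/2$ for all $i$ with probability at least $1-\alpha$. On this event, $f(X_k)\to\infty$ and $\|\nabla f(X_k)\|\ge2\kappa\Lambda\theta^s/3=:2\epsilon$ for all $k$. If some $V_i$ equals zero, we switch to steepest descent directions.
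\end{proof}

\section{Infinite expected complexity for uniform directions}\label{s:unif}

We now let the $D_k$ be independent and uniform on the unit sphere, as in~\cite[Algorithm~3]{DTV}. In high dimension, $\|X_k^d\|^2$ is close to $\|X_k\|^2+\Delta_k^2$. The norm of a trial point thus records the stepsizes accepted so far, and a radial function can use this record to return the values of Section~\ref{s:cycle}. The next assumption ensures that histories requiring different values have different norms.

\begin{assumption}\label{a:arith}
The number $\gamma$ is transcendental, and $\theta=\gamma^{-a/a'}$ for coprime positive integers $a,a'$ with $d:=\gcd(a,M)>1$.
\end{assumption}

For each $M\ge2$, these pairs $(\gamma,\theta)$ are dense in $(1,\infty)\times(0,1)$: take $a'$ to be a large prime and $a$ a multiple of $M$.

We use the two-point oracle, or the Gaussian oracle with $B(\Delta)\equiv B_M$ and large $M$. Both are unchanged when stepsizes are multiplied by $\rho:=\gamma^M$ and function values by $\rho^2$.

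Starting from $u=1$, the parameters $u$ of successive cycles have period $I=a/d$, because $\gamma^{MI}$ is an integer power of $\theta$. For $0\le i<I$, let $p_{ij}$ be the probability that gamble $j$ is reached and succeeds in the $i$-th ideal cycle of a period. Given an integer $J$, a \emph{round} starts with stepsize $\gamma$ and an anchor value $h$, and it has two parts.
\begin{enumerate}
\item Run $J$ periods. Gamble $(i,j)$ has the quota $n_{ij}=\max(0,\lfloor Jp_{ij}-J^{2/3}\rfloor)$. Once it has succeeded $n_{ij}$ times, it is replaced by a wall.
\item Make $M-1$ expansions, followed at once by a refresh at stepsize $\rho$.
\end{enumerate}
The round ends with stepsize $\gamma\rho$. It is \emph{complete} if all iterations other than gambles go as intended, all quotas are met, and all anchor values are at least $K$.

The quotas make the end of a round deterministic. All ideal rounds that meet them have the same multiset of successful stepsizes. They thus have the same total gain $\mathcal G$ and the same sum $\mathcal S$ of squared successful stepsizes. We set
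\[
h=\frac{\mathcal G}{\rho^2-1},\qquad t_0=\frac{\mathcal S}{\rho^2-1},
\]
so that $h+\mathcal G=\rho^2h$ and $t_0+\mathcal S=\rho^2t_0$. A complete round can then be followed by a rescaled copy. In round $m=0,1,\ldots$, all stepsizes are multiplied by $\rho^m$ and all values by $\rho^{2m}$.

\begin{lemma}\label{l:round}
Let Assumption~\ref{a:arith} hold and fix $\alpha_0\in(0,1)$. There is $J$ such that $t_0\ge\gamma^2$ and an ideal round is complete with probability at least $1-\alpha_0$. For the Gaussian oracle, one can take $J\le e^{\cO(M)}$.
\end{lemma}

\begin{proof}
Toss an independent coin in advance for each possible gamble. Let $N_{ij}(l)$ count the periods, among the first $l$, in which coin $j$ is the first favorable coin of cycle $i$. This is a binomial variable with parameters $l$ and $p_{ij}$. By Kolmogorov's inequality, with probability at least $1-\sum_{i,j}p_{ij}J^{-1/3}\ge1-IJ^{-1/3}$, we have $N_{ij}(l)\ge lp_{ij}-J^{2/3}$ for all $i,j$ and all $l\le J$.

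On this event, all quotas are met, and gamble $(i,j)$ succeeds at least
\[
\min(n_{ij},N_{ij}(l))\ge lp_{ij}-J^{2/3}-1
\]
times in the first $l$ periods. The gain over these periods is an affine function of the success counts, with $\cO(M)$ coefficients in $(0,2K)$. At the counts $lp_{ij}$, it equals the expected gain of $l$ ideal periods without quotas, which is at least $l\chi\theta^2$ by Lemma~\ref{l:gain}. Each cycle loses at most $K$, and so does the second part of the round. Hence, for some $C=\cO(KM)$, we have $\mathcal G\ge J\chi\theta^2-CJ^{2/3}$, and all anchor values are at least $h-CJ^{2/3}$.

Since $\mathcal S\ge J\theta^2$, it suffices to choose $J$ with
\[
IJ^{-1/3}\le\alpha_0,\qquad J\chi\theta^2\ge\rho^2(CJ^{2/3}+K),\qquad J\theta^2\ge\gamma^2\rho^2 .
\]
For the Gaussian oracle, $\chi\ge1$ and $C,K,\rho\le e^{\cO(M)}$.
\end{proof}

Call a history \emph{regular} if it consists of $m\ge0$ complete rounds followed by a proper initial part of an ideal round $m$ whose anchor values are at least $\rho^{2m}K$. To the next trial after a regular history we attach the \emph{label}
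\[
t=t_0+\sum_{l<k\text{ successful}}\Delta_l^2+\Delta_k^2 .
\]

\begin{lemma}\label{l:label}
Under Assumption~\ref{a:arith}, the label determines whether the trial is a wall and, if it is not, its prescribed value.
\end{lemma}

\begin{proof}
Put $z=\gamma^{2/a'}$, so that $\gamma^2=z^{a'}$ and $\theta^2=z^{-a}$. Every squared stepsize is an integer power of $z$, and we call the exponent its \emph{level}. Since $z$ is transcendental, $t-t_0$ determines the multiset formed by the levels of the earlier successes and of the trial. The size of this multiset determines the round, because a round has a fixed number of successes and ends with a success. After removing the known levels of the complete rounds and rescaling, we may assume $m=0$.

Let $N$ be the size of the multiset, so that the trial would be the $N$-th success. Its level is congruent to $Na'$ modulo $a$. In particular, the gambles and the refresh in cycle $i$ of a period have levels congruent to $(i+1)Ma'$ modulo $a$. These residues are divisible by $d$ and are distinct for $0\le i<I$. Such a level therefore identifies the gamble $(i,j)$ or the refresh, and hence the change of anchor value that it causes.

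The expansions have the same levels in all histories. Remove those that are among the first $N-1$ successes. What remains are the levels of the earlier successful gambles and refreshes, together with the level of the trial. There are three cases.

\textbf{Case 1:} $N\not\equiv0,1\pmod M$, or $N$ is the last success of the round. The type and level of the trial are known from $N$. The other remaining levels determine the anchor value, and hence the trial value.

\textbf{Case 2:} $N\equiv1\pmod M$. The trial has the only remaining level that is not divisible by $d$. It is an expansion if this is the level of the $N$-th success, and it is a wall otherwise. The other levels again determine the anchor value.

\textbf{Case 3:} $N\equiv0\pmod M$, and $N$ is not the last success. The trial is a wall exactly when the remaining multiset exceeds some quota. Otherwise, its value is $h$ plus the sum of the changes attached to the remaining levels.
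\end{proof}

\begin{theorem}[infinite expected number of iterations]\label{t:unif}
Let Assumption~\ref{a:arith} hold and let $\alpha\in(0,1)$. Consider either
\begin{enumerate}
\item[(a)] the two-point oracle with any $\beta\in(\lambda,1)$, or
\item[(b)] independent $N(0,\Delta_k^4/B_M)$ errors, with $M\ge M_0(\gamma,\theta,\alpha)$.
\end{enumerate}
For every sufficiently large $n$, there are a radial $f\in C^\infty(\R^n)$ satisfying Assumption~\ref{a:f}, a point $X_0$, and $\epsilon,C_0>0$ such that Algorithm~\ref{alg}, with uniform directions and $\Delta_0=\gamma$, satisfies
\[
P(T_\epsilon>k)\ge C_0k^{-\alpha}\qquad\text{for all }k\ge1 .
\]
In particular, $E[T_\epsilon]=\infty$.
\end{theorem}

Uniform directions satisfy Assumption~\ref{a:dir} for any $p<1/2$ and a suitable $\kappa$. Assumption~\ref{a:drift} thus holds in case (a) when $\gamma\theta>1$, and in case (b) when $\gamma\theta^3>1$.

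\begin{proof}
Apply Lemma~\ref{l:round} with $\alpha_0=(1-\gamma^{-\alpha/2})/4$. Below, $C$ denotes constants that do not depend on the round $m$, on $n$, or on $\epsilon\le1$.

\textbf{Step 1: the function.} Let $\mathcal T$ consist of $t_0$ and all labels. The labels of round $m$ are $\rho^{2m}$ times the finitely many labels of round $0$. Hence $\ln\mathcal T$ lies in finitely many cosets of $(2\ln\rho)\mathbb Z$, and its points are at least $8\delta$ apart for some $\delta\in(0,1/3]$.

Set $v(t_0)=h$. For a label $t$ that does not belong to a wall, let $v(t)\ge0$ be the prescribed value. For a wall, let $v(t)=C_1t$. Since $t\ge\rho^{2m}t_0$ in round $m$, one constant $C_1$ makes all walls high enough. By Lemma~\ref{l:label}, $v$ is well defined, and $v(t)/t$ is bounded. Choose a smooth $\varphi\ge0$ that equals $1$ on $[-3,3]$ and vanishes outside $(-4,4)$. Put
\[
f_0(x)=\sum_{t\in\mathcal T}v(t)\,\varphi\Big(\frac1\delta\ln\frac{\|x\|^2}{t}\Big),\qquad f(x)=f_0(x)+2\epsilon\sqrt{1+\|x\|^2},
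\]
with $f_0(0)=0$, and take $\|X_0\|^2=t_0$. At most one term of $f_0$ is non-zero at any point, and each term is $v(t)$ times a fixed function of $x/\sqrt t$. Thus $f\ge0$ has a bounded Hessian. On the shell
\[
\Sigma_t=\{x:|\ln(\|x\|^2/t)|\le3\delta\},
\]
we have $f_0=v(t)$ and $\|x\|^2>1/3$, and hence $\|\nabla f(x)\|>\epsilon$.

\textbf{Step 2: the run follows the rounds.} Call $D_k$ \emph{transversal} if $|X_k^\top D_k|\le n^{-1/4}\|X_k\|$. By Chebyshev's inequality, this fails with probability at most $n^{-1/2}$. Suppose that the history is regular and that all directions so far are transversal. We claim that, for large $n$, each trial point with label $t$ satisfies
\begin{equation}\label{track}
|\ln(\|X_k^d\|^2/t)|\le\delta .
\end{equation}
Indeed, $\|X_k^d\|^2-t$ is the sum of the terms $2\Delta_lX_l^\top D_l$ over the earlier successes and the current trial. By induction, a term from round $m'$ has absolute value at most $Cn^{-1/4}\rho^{2m'}$. Rounds have a fixed length, so in round $m$ the sum has absolute value at most $Cn^{-1/4}\rho^{2m}\le Cn^{-1/4}t$. This proves~\eqref{track}.

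The values of $f$ then differ from the prescribed ones by at most $C\epsilon\rho^m\le C\epsilon\Delta_k^2$. In case (a), this has no effect when $\epsilon$ is small. In case (b), it changes each success probability by at most $C\epsilon$, because $e_k^d/\Delta_k^2$ has a bounded density.

We can therefore couple each round with an ideal round. Four events may prevent its completion with transversal directions:
\begin{itemize}
\item the ideal round is not complete;
\item an iteration does not go as intended at the prescribed values, which has probability zero in case (a) and at most $e^{\cO(M)-M^2}$ in case (b);
\item the term containing $\epsilon$ changes an outcome;
\item a direction is not transversal.
\end{itemize}
Each has probability at most $\alpha_0$ if $M_0$ is large, $\epsilon$ is small, and $n$ is large. Hence the first $m$ rounds are complete and satisfy~\eqref{track} with probability at least $\gamma^{-\alpha m/2}\ge\rho^{-\alpha m/2}$. On this event, $T_\epsilon$ has not yet occurred.

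\textbf{Step 3: a long stay in one shell.} Condition on such a history, with $m$ large. Let $x$ be the current iterate and let $\Sigma=\Sigma_t$ with $t=\rho^{2m}t_0$. At the other window points, $f_0$ is smaller than $f_0(x)$, because $K>r\rho^2$. As long as the subsequent trial points stay in $\Sigma$, we thus have
\begin{equation}\label{flat}
H_k\le C\rho^m .
\end{equation}

The stepsize is $\gamma\rho^m\le\sqrt t\le\frac32\|x\|$. For any $\Delta\le\frac32\|x\|$, some unit vector $D$ satisfies $\|x+\Delta D\|=\|x\|$. By~\eqref{track}, all unit vectors within $\delta/2$ of $D$ give trial points in $\Sigma$. Fix an integer $k_0$. By~\eqref{flat} and Lemma~\ref{l:oracles}(iii), the next $k_0$ iterations all fail with a probability that has a positive lower bound independent of $m$, for large $m$. Condition on this event too, and restart the iteration count, so that $\Delta_0=\gamma\theta^{k_0}\rho^m$.

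The ball of radius $\delta\rho^m/4$ about $x$ lies in $\Sigma$. Let $T'$ be the first $k$ with $\Delta_0+\cdots+\Delta_k>\delta\rho^m/4$. For $k<T'$, the trial point lies in this ball. By~\eqref{flat}, either Lemma~\ref{l:oracles}(iii) applies or $\Delta_k\le C\rho^{m/2}$. Thus
\[
E[\Delta_{k+1}\mid\F_k]\le\bar\theta\Delta_k+C\rho^{m/2}\qquad\text{on }\{k<T'\}.
\]
Iterating and summing gives
\[
E\sum_{k\le\min(T',N)}\Delta_k\le\frac{\gamma\theta^{k_0}\rho^m+CN\rho^{m/2}}{1-\bar\theta}.
\]
Choose $k_0$ large and $c_1>0$ small, independently of $m$, so that the right-hand side is at most $\delta\rho^m/8$ for $N=\lfloor c_1\rho^{m/2}\rfloor$. By Markov's inequality, $T'>N$ with probability at least $1/2$. In that case, the iterates remain in $\Sigma$ for $N$ more iterations.

Combining the steps, there is $c_2>0$ such that $P(T_\epsilon>c_1\rho^{m/2})\ge c_2\rho^{-\alpha m/2}$ for all large $m$. The theorem follows because $P(T_\epsilon>k)$ is non-increasing in $k$.
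\end{proof}

Case (b) corresponds to the unrounded batch size $B_M\sigma^2/\Delta_k^4$. If the size is rounded up, the law of any fixed number of iterations converges in total variation to that of case (b) as $\sigma\to\infty$. By Fatou's lemma, $E[T_\epsilon]\to\infty$ on the same function. For these batches there is thus no bound independent of $\sigma$, such as the one in Theorem~\ref{t:upper}.

\section{Conclusions and future work}

Under the probabilistic descent assumption, the tail-bound constant that stochastic max-$M$ direct search tolerates has the exact threshold $c(1-\theta^2)/(\gamma^{2M}-\theta^2)$. No merit function can therefore improve the requirement of~\cite{DTV} on $\beta$ by more than a factor independent of $M$. For sub-Gaussian samples, the same mechanism has only a linear cost, and the critical batch constant is $8M\ln\gamma+\cO(\ln M)$. Both formulas depend on the memory mainly through $\gamma^M$, so a long window calls for a mild expansion of the stepsize.

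Our examples are non-convex, and the one for uniform directions needs Assumption~\ref{a:arith} together with a dimension and a Lipschitz constant that depend on $M$. We do not know whether uniform directions tolerate more noise on convex functions, or when $n$ and $L$ are fixed and $M$ grows. The variant that reuses old estimates, which is tested numerically in~\cite{DTV}, is also outside the present analysis.

\end{document}
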